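# Computation of Read-Once Matrix Expressions Within a Constant Factor of the Best Classical Circuit

Claude

*Autonomous unpublished manuscript*

**Abstract:**

We study the evaluation of an expression formed by sums and products from n dense matrices of arbitrary compatible dimensions, each matrix occurring once. Sums bring in the distributive law and the reuse of partial results, so a good choice of parentheses is no longer enough. We give an O(n) algorithm which finds an evaluation with at most 21 times as many scalar multiplications as any *classical* circuit for the expression. A circuit is classical if it never combines, by addition or subtraction, quantities with different free indices. This class contains every subtraction-free circuit, but not algorithms of Strassen's type. The classical complexity of every such expression is thereby determined up to an absolute constant. Finding the exact optimum remains open.

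## 1. Introduction

Let E be a matrix expression such as

$$E = M_1\times(M_2+M_3\times M_4\times M_5)\times M_6+M_7\times M_8 . \tag{1}$$

We assume that E is *read-once*: the entries of its n matrices are distinct indeterminates. A product of a p × q and a q × r matrix is charged pqr multiplications. We ask how many operations E really requires, and how a good evaluation can be found.

Without sums, this is the matrix chain problem. Godbole [7] found the best parenthesization in O(n³) time. Hu and Shing [9] identified parenthesizations with partitions of a weighted polygon and obtained O(n log n); a gap in their proof was closed in [14]. Chandra [4] showed that working outwards from the smallest dimension is within a factor 2 of the best parenthesization, and Chin [5] improved the factor. The chain algorithm has also been extended to structured and inverted operands [1].

With sums, an evaluation may expand some products, keep others factored, and use one partial result in many terms. The expansion of E may contain exponentially many chains. Each has its own polygon, and the polygons share triangles. Linear algebra compilers such as [2] deal with this by searching among rewritings.

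The same question arises in automatic differentiation [8], where E is the Jacobian of a series-parallel program with dense local Jacobians. Accumulating a Jacobian optimally is NP-complete if the local derivatives may be related [12]. With independent derivatives, optimum vertex elimination on general networks is NP-complete [3]; see [6] for limits on its approximation. We know of no earlier polynomial algorithm with a bounded ratio for expressions with sums and arbitrary dimensions.

We give such an algorithm for all read-once expressions. It plans the evaluation in O(n) steps, and the plan uses at most 21 times the multiplications, and 44 times the total operations, of any classical circuit (Theorem 2). The competing circuit need not operate on whole matrices. It may treat each entry separately, commute scalars, share results in any way, and subtract quantities with the same free indices. Some restriction of this kind is necessary, since Strassen's algorithm [15] beats the count pqr by an unbounded factor. Unlike [9], we do not find an exact optimum.

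Several ingredients are borrowed.

- The polygon is that of [9]. On a chain, our algorithm is essentially Chandra's method, called the fan in [9].
- Our two basic operations are versions of the forward and reverse modes and of preaccumulation [8].
- Minimum cuts were used to bound the cost of Jacobian accumulation in [11][13].
- Counting the monomials whose parse trees can use a given gate is the method of Jerrum and Snir [10]. They applied it, among other things, to chains of equal square matrices.

The new parts are the rule for deciding when to factor a subexpression, and a lower bound which matches this rule at all depths of nesting at once.

## 2. The network of an expression

We regard E as a binary tree whose leaves are the matrices. Every subexpression receives an ordered pair of vertices, called its *terminals*. The terminals of E are (s,t), with weights $w_s$ and $w_t$ equal to its numbers of rows and columns. Suppose H has terminals (u,v).

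- If H = F + G, then F and G both receive (u,v).
- If H = F × G, the product *creates* a vertex z, whose weight $w_z$ is the common dimension. Then F receives (u,z) and G receives (z,v).
- If H is a leaf, it is an edge from u to v.

This gives an acyclic series-parallel network. We write $p(H)=w_u$ and $q(H)=w_v$. The set of vertices created by products in H is Int(H). A *path of H* is a path from u to v made of leaves of H.

A *point* is a pair (v,i) with $1\le i\le w_v$. An *indexed path* is a path of E with one point chosen at each of its vertices. It selects one entry of each matrix on the path, and the product of these entries is its *monomial*. The entry (i,j) of E is the sum of the monomials of the indexed paths from (s,i) to (t,j). These monomials are all different.

Leaves with the same terminals are summands of one iterated sum. We add them at the outset and treat the result as a single leaf. From now on, therefore, **no two leaves have the same terminals**. In the lower bound we represent each such group by one of its original members. Every monomial that we use is then a monomial of the original expression.

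The products with terminals (s,t) are the *top products*. The expression E is the sum of its top products and of at most one *top leaf*.

We attach two integers to each subexpression. The *rank* r is defined from the leaves upwards:

$$
r(H)=\begin{cases}
\min\{p(H),q(H)\} & H\text{ a leaf},\\
\min\{r(F)+r(G),\,p(H),\,q(H)\} & H=F+G,\\
\min\{r(F),r(G)\} & H=F\times G.
\end{cases}\tag{2}
$$

Thus $1\le r(H)\le\min\{p(H),q(H)\}$.

The *outer rank* k is defined from the root downwards, starting with $k(E)=\min\{w_s,w_t\}$. If H = F + G, then k(F) = k(G) = k(H). If H = F × G, then

$$k(F)=\min\{k(H),r(G)\},\qquad k(G)=\min\{k(H),r(F)\}. \tag{3}$$

Informally, r(H) measures the narrowest passage inside H, and k(H) the narrowest passage on the way to H and away from it.

For each H we define a random indexed path $P_H$. At every sum which properly contains H, choose the summand containing H. At every other sum F + G, independently, choose F with probability r(F)/(r(F)+r(G)), and choose G otherwise. Starting at the root, follow both factors of each product and the chosen summand of each sum. The leaves reached form a path of E which includes a path of H. Finally, choose the points at its vertices uniformly and independently.

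**Lemma 1.**

(a) If z ∈ Int(H), then $\Pr[z\in P_H]\le w_z/r(H)$.

(b) If y ∉ Int(H), then $\Pr[y\in P_H]\le w_y/k(H)$. In particular, both terminals of H have weight at least k(H).

(c) If H contains or equals H′, y ∉ Int(H) and z ∈ Int(H′), then

$$\Pr[y\in P_{H'}\text{ and }z\in P_{H'}]\le\frac{w_y\,w_z}{k(H)\,r(H')} .$$

**Proof.** (a) Consider the path of H given by the random choices inside H. We prove the bound by induction on H, for the terminals as well as for Int(H). For a terminal it holds because r(H) is at most its weight.

If H = F × G, every vertex in question is a terminal or an inner vertex of F or of G, and r(H) is at most both ranks. If H = F + G and z ∈ Int(F), the probability is at most

$$\frac{r(F)}{r(F)+r(G)}\cdot\frac{w_z}{r(F)}\le\frac{w_z}{r(H)} .$$

The case z ∈ Int(G) is the same.

(b) We use induction from the root. For H = E, the vertex y is s or t, and the bound is clear. Suppose it holds for H, and let F be an operand of H, with G the other operand.

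If y ∉ Int(H), the choices inside H do not affect whether y is visited. The probability is therefore the same for $P_F$ as for $P_H$, and k(F) ≤ k(H).

Now let y ∈ Int(H) \ Int(F). If H is a sum, then $P_F$ never visits y. If H is a product, then y is a terminal or an inner vertex of G. By the proof of (a), it is visited with probability at most $w_y/r(G)\le w_y/k(F)$.

The last assertion follows because the terminals of H are visited with probability 1.

(c) Whether y is visited depends only on the choices outside H. These have the same distribution for $P_{H'}$ as for $P_H$. Whether z is visited depends only on the choices inside H′. The two events are independent, so (a) and (b) give the bound. ■

## 3. The algorithm

Two examples show what an algorithm has to do.

**Example 1.** Let a and $c_1,\dots,c_d$ be rows of length d, and let $b_1,\dots,b_d$ be columns of length d. Take

$$E=a\times(b_1c_1+\cdots+b_dc_d).$$

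There are no parentheses of products to choose, and forming the sum as written takes d³ multiplications. Passing a through the summands, as $\sum_i(ab_i)c_i$, takes 2d².

**Example 2.** Let $A,C,B_1,\dots,B_d$ be d × d matrices, b a column and c a row. Take

$$E=A\times(C+B_1\cdots B_d\,b\,c).$$

Passing d vectors through the whole expression, from either side, takes at least d⁴ multiplications. If we first reduce the second summand to a column times a row, O(d³) multiplications suffice.

Both situations can occur inside one another, to any depth. Our rule is to pass vectors through a subexpression unless their number is more than twice its rank, and in that case to factor it first. We use two procedures which call each other. In both, p, q and r refer to H.

**Procedure APPLY(X, H)**

*Input:* a subexpression H and an x × p matrix X. We call x the *width*.

*Output:* the matrix XH. The first step that applies is executed.

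- **Step A1.** If x > 2r, let (U,V) := FACTOR(H) and return (XU)V.
- **Step A2.** If H is a leaf, multiply X by it.
- **Step A3.** If H = F + G, return APPLY(X,F) + APPLY(X,G).
- **Step A4.** If H = F × G, return APPLY(APPLY(X,F), G).

A mirror image of this procedure computes HY for a q × x matrix Y. We call it APPLY as well, and everything said below holds for both forms.

**Procedure FACTOR(H)**

*Output:* a p × r matrix U and an r × q matrix V with UV = H. The first step that applies is executed.

- **Step F1.** If r = p, let U be the identity and compute V = UH by APPLY. Otherwise, if r = q, let V be the identity and compute U = HV by APPLY.
- **Step F2.** If H = F + G, factor both summands. Place their left factors side by side to form U, and stack their right factors to form V.
- **Step F3.** Let H = F × G. If r(F) ≤ r(G), let (U,V′) := FACTOR(F) and compute V = V′G by APPLY. Otherwise, let (U′,V) := FACTOR(G) and compute U = FU′ by APPLY.

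A leaf always falls under F1. When F2 is reached, (2) gives r(H) = r(F) + r(G), so the factors have the right shapes.

**Algorithm I**

- **Step 1.** Add together the leaves having the same terminals.
- **Step 2.** Compute all ranks by (2).
- **Step 3.** For each top product T, let (U,V) := FACTOR(T) and form UV.
- **Step 4.** Add these matrices and the top leaf, if there is one.

A subexpression at which A1 is executed is called *thin*. We write x(H) for the width with which APPLY is called on H.

**Lemma 2.**

(a) Every call FACTOR(H) has r(H) ≤ k(H), and every call of APPLY on H has x(H) ≤ 2k(H).

(b) If H is thin, then r(H) < min{p(H), q(H)}. Both terminals of H have weight at least 2, and every path of H has a vertex in Int(H).

(c) If a thin H properly contains a thin H′, then x(H′) < x(H)/2.

**Proof.** (a) We use induction on the sequence of calls. A top product T has $r(T)\le\min\{w_s,w_t\}=k(T)$. The steps preserve the bounds as follows.

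- In A1, r(H) < x/2 ≤ k(H).
- In A3, the width and the outer rank do not change.
- In A4, A1 did not apply, so x ≤ 2r(H) = 2 min{r(F), r(G)}. With x ≤ 2k(H) and (3), this gives the bound for both factors.
- In F1, the width is r(H) ≤ k(H).
- In F2, each summand has rank at most r(H) and outer rank k(H).
- In F3, the rank of the factored operand and the width of the other call both equal r(H). This is at most min{k(H), r(F), r(G)}, and hence at most k(F) and k(G).

(b) By (a) and Lemma 1(b),

$$1\le r(H)<x(H)/2\le k(H)\le\min\{p(H),q(H)\}.$$

If some path of H were a single edge, that leaf would be H itself or would be reached from H through sums only. Then (2) would give r(H) = min{p(H), q(H)}, a contradiction.

(c) Define the width of a call FACTOR(H) to be r(H). No step makes a call whose width is larger than its own. The call on H′ is made during FACTOR(H), so x(H′) ≤ r(H) < x(H)/2. ■

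**Theorem 1.** For a read-once expression E with n matrices, Algorithm I produces a subtraction-free program for E in O(n) steps, where an arithmetic operation on dimensions counts as one step. The number of scalar multiplications in the program is

$$
M(E)=\sum_{A}x(A)\,p(A)\,q(A)
+\sum_{H\text{ thin}}x(H)\,r(H)\bigl(p(H)+q(H)\bigr)
+\sum_{T}w_s\,r(T)\,w_t . \tag{4}
$$

Here A ranges over the leaves other than the top leaf, and T over the top products. Apart from Step 1, the program has at most M(E) scalar additions.

**Proof.** Each subexpression receives at most one call from its parent. The only calls on the same subexpression are those in A1 and F1. After F1 the width is r(H), so A1 does not apply. After A1, Lemma 2(b) shows that F1 does not apply. Hence each procedure is called at most once on each subexpression.

Each call writes down a bounded number of matrix instructions. Steps 1 and 2 are traversals of the tree. The planning therefore takes O(n) steps. Correctness follows from the associative and distributive laws.

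Multiplications occur only in A2, A1 and Step 3. These give the three sums in (4).

Finally, a matrix product uses fewer additions than multiplications, and the difference is the number of entries in its result. We call this difference a credit. By induction, the result of every APPLY carries an unspent credit equal to its size: in A3, one of the two credits pays for the addition and the other is passed on. The credits from Step 3 pay for Step 4. ■

The count (4) includes multiplications by the entries of identity matrices, which can of course be omitted.

## 4. Circuits and polygons

A *circuit* over a field has constants and matrix entries as inputs, and has binary gates +, − and ×. It computes E if the entries of E, as polynomials, occur among its outputs.

The *boundary* of the entry (i,j) of a leaf with terminals (u,v) is the formal difference of points (u,i) − (v,j). The boundary of a monomial is the sum of the boundaries of its variables. Thus the boundary records the free indices. For example, $A_{ij}B_{jl}$ has a boundary which does not involve j.

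A circuit is *classical* if, in each polynomial that it computes, all monomials have the same boundary. Each nonzero polynomial in such a circuit has a well-defined boundary. Strassen's sum $A_{11}+A_{22}$ violates the condition.

**Lemma 3.** Suppose a real circuit for E has only positive constants and no subtraction, and every gate leads to an entry of E. Then the circuit is classical.

**Proof.** Fix a route from a gate g to an entry of E. At each multiplication on the route, choose one monomial of the other operand, and let m′ be the product of these monomials. No cancellation occurs, so mm′ appears in that entry for every monomial m of g. All monomials of the entry have the same boundary. Hence so do all monomials of g. ■

Now fix a classical circuit for E, and consider its multiplication gates with nonzero operands. For such a gate g, let N(g) be the set of points with a nonzero coefficient in the boundary of at least one operand. Let B(g) be the set of vertices to which these points belong.

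Take an indexed path with at least two edges, and close it by a *base* from t to s. We obtain a polygon whose corners are the points of the path. A set S of sides *cuts* a corner if exactly one of the two sides at that corner is in S. If S does not include the base, the corners cut by S are exactly the points in the boundary of the product of its variables.

A parenthesization divides this polygon into triangles. A circuit need not do so, because it can multiply entries which are far apart on the path. The next two lemmas give the part of the polygon picture that survives.

**Lemma 4.** For each such polygon there is a tree whose leaves are the sides, including the base, and whose other nodes have degree three and are labelled by multiplication gates. It has the following property. Suppose a node labelled g divides the sides into $S_1,S_2,S_3$, with the base in $S_3$. Then the operands of g have the boundaries of the monomials of $S_1$ and $S_2$. Moreover, N(g) is the set of corners whose two sides lie in different parts. In particular, N(g) lies on the path and has at least three points.

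**Proof.** Trace the monomial m of the path backwards from the output. At a sum or difference, move to an operand in which m occurs. At a multiplication, write $m=m_1m_2$, where $m_1$ and $m_2$ occur in the two operands. If one of them is 1, follow the other. Otherwise, make a node labelled by this gate and trace both monomials.

The variables of m are distinct, so this gives a rooted binary tree on the edges of the path. Attach the base to its root. The statement about operands holds because the circuit is classical.

A corner has its sides in different parts exactly when it is cut by $S_1$ or by $S_2$. Finally, a division of the sides of a polygon into three nonempty parts changes part at three or more corners. ■

**Lemma 5.** Let u be a corner. Let J be a set of corners which does not contain u and contains exactly one of the two neighbours of u. Then the tree has a node, labelled g, such that N(g) contains u, a corner in J, and a corner outside J ∪ {u}.

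**Proof.** Walk in the tree from the side joining u to its neighbour in J to the other side at u. Every tree edge on this walk divides the sides into two sets. The division cuts u and at least one other corner.

The first tree edge cuts only u and a corner in J. The last one cuts a corner outside J ∪ {u}. Take the earliest edge on the walk which cuts a corner outside J ∪ {u}. The edge before it cuts u and a corner in J. The node between these two edges has the required property by Lemma 4. ■

## 5. A closer look at the cost

Let the fixed classical circuit have L multiplication gates. We bound each of the three sums in (4) in terms of L.

Let $\pi_H(g)$ be the probability that $P_H$ passes through all points of N(g). If it is positive, then N(g) has one point at each vertex of B(g), and

$$\pi_H(g)=\Pr[P_H\text{ visits all of }B(g)]\ \prod_{b\in B(g)}\frac1{w_b}. \tag{5}$$

We shall use the following union bound. Suppose that, for every possible outcome of $P_H$, the tree of Lemma 4 has a label in a set $\mathcal G$ of gates. Then

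$$\sum_{g\in\mathcal G}\pi_H(g)\ge1 . \tag{6}$$

**Lemma 6.** With the ranges of summation of (4),

$$\sum_A k(A)\,p(A)\,q(A)\le 2L,\qquad \sum_T w_s\,r(T)\,w_t\le L .$$

**Proof.** Let A be a leaf with terminals (u,v) ≠ (s,t). Let $\mathcal G_A$ consist of the gates g such that $\pi_A(g)>0$, one operand has a boundary of the form (u,i) − (v,j), and B(g) contains a third vertex y.

For every outcome of $P_A$, the tree node next to the side A has its label in $\mathcal G_A$. By (5) and Lemma 1(b), each $g\in\mathcal G_A$ satisfies

$$\pi_A(g)\le\frac{w_y}{k(A)}\cdot\frac1{w_uw_vw_y}=\frac1{k(A)\,p(A)\,q(A)} .$$

So (6) gives $|\mathcal G_A|\ge k(A)p(A)q(A)$. A gate has two operands, and no two leaves have the same terminals. Hence a gate belongs to at most two of these sets, which proves the first inequality.

For a top product T, let $\mathcal G_T$ consist of the gates g such that $\pi_T(g)>0$ and B(g) contains s, t and a vertex of Int(T). The tree node next to the base always has its label in $\mathcal G_T$. By (5) and Lemma 1(a), each of these gates has $\pi_T(g)\le 1/(w_s\,r(T)\,w_t)$. Hence $|\mathcal G_T|\ge w_s\,r(T)\,w_t$.

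Since $\pi_T(g)>0$ implies B(g) ⊆ Int(T) ∪ {s,t}, the sets $\mathcal G_T$ are disjoint. This proves the second inequality. ■

The thin subexpressions are harder, because one gate can be useful to many of them. They may be nested with a common terminal, and B(g) may contain many terminals. The factor 2 in Step A1 deals with the first difficulty. The product in (5) deals with the second.

**Lemma 7.**

$$\sum_{H\text{ thin}}x(H)\,r(H)\bigl(p(H)+q(H)\bigr)\le16L .$$

**Proof.** Let H be thin and let u be one of its terminals. We say that g *serves* the pair (H,u) if $\pi_H(g)>0$ and B(g) contains u, a vertex of Int(H), and a vertex outside Int(H) ∪ {u}.

By Lemma 2(b), in the polygon of any outcome of $P_H$, exactly one neighbour of u belongs to Int(H). Lemma 5 therefore shows that (6) holds for the set of gates serving (H,u).

Let the pair (H,u) charge each gate g which serves it the amount

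$$x(H)\,r(H)\,w_u\,\pi_H(g). \tag{7}$$

By (6), the sum of all charges is at least the left side of the lemma. It remains to show that no gate is charged more than 16.

Fix a gate g which receives a charge. The vertices of B(g) lie on a path, so the network orders them linearly. Let h be the number of them with weight at least 2. Give each of these h vertices a left slot and a right slot.

If g serves (H,u), put this pair in the right slot of u when u is the first terminal of H, and in the left slot when u is the second. These slots exist by Lemma 2(b).

*(i) The charge from one slot.* Consider a nonempty right slot, belonging to u. Left slots are treated symmetrically. Let z be the vertex following u in B(g).

Let (H,u) be a pair in the slot. The set B(g) lies on a path through H and meets Int(H). On that path, the vertices of Int(H) come immediately after u. Hence z ∈ Int(H).

Thus all subexpressions in the slot contain the product which created z. They form a chain

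$$H_1\supset H_2\supset\cdots\supset H_m .$$

Choose a vertex y of B(g) outside Int($H_1$) ∪ {u}. Apply Lemma 1(c) with $H=H_1$ and $H'=H_j$. By (5), the charge (7) from $(H_j,u)$ is at most

$$\frac{x(H_j)}{k(H_1)}\,\theta,\qquad\text{where}\quad \theta=\prod_{b\in B(g)\setminus\{u,y,z\}}\frac1{w_b}.$$

By Lemma 2, $x(H_1)\le2k(H_1)$ and $x(H_{j+1})<x(H_j)/2$. The whole slot therefore charges at most 4θ.

*(ii) The charge from all slots.* If $w_z=1$, at least h − 2 of the vertices in the product θ have weight at least 2, so $\theta\le2^{2-h}$. If $w_z\ge2$, then $\theta\le2\cdot2^{2-h}$.

In the second case, we claim that the slot of z which faces u is empty. We have z ∈ Int($H_1$), and u is a terminal of $H_1$. So u is s or t, or else u was created at a proper ancestor of the product which created z. A pair in the facing slot would give the same statement with u and z exchanged, which is impossible.

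Hence a slot which needs the doubled bound is matched with an empty slot, and different slots are matched with different ones. There are 2h slots, so the total charge to g is at most

$$2h\cdot4\cdot2^{2-h}=\frac{32h}{2^h}\le16 . \qquad ■$$

**Theorem 2.** Let E be a read-once expression in sums and products of dense matrices with arbitrary compatible dimensions. Over any fixed field, let L(E) be the least number of multiplication gates in a classical circuit for E. Then

$$L(E)\le M(E)\le21\,L(E).$$

The program produced by Algorithm I also has at most 44 times as many operations in total as any classical circuit for E.

**Proof.** Remove from the program the trivial operations involving the constants 0 and 1, and any unused gates. What remains has no constants and no subtraction, so it is classical by Lemma 3. It remains classical over any field, since changing the field creates no new monomials. This gives L(E) ≤ M(E).

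By Lemma 2(a) and Lemma 6, the first sum in (4) is at most 4L(E). By Lemma 7, the second is at most 16L(E). By Lemma 6, the third is at most L(E). Hence M(E) ≤ 21L(E).

Now suppose a classical circuit for E has S gates. If E is a single matrix there is nothing to prove. Otherwise, every input entry must feed a gate, so there are at most 2S input entries. Step 1 therefore makes at most 2S additions. By Theorem 1, the rest of the program has at most 2M(E) ≤ 42S operations. ■

In particular, the theorem covers every evaluation obtained from the associative and distributive laws, with any amount of reuse. It also covers shortest-path computations, by a transfer argument of the kind used in [10].

**Corollary 1.** Interpret a read-once expression E over (min,+). Any constant-free circuit of min and + gates which computes E for all real inputs has at least M(E)/21 addition gates. Algorithm I gives such a circuit with at most M(E) addition gates.

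**Proof.** Remove unused gates. Replace min by + and + by ×, obtaining a subtraction-free real circuit.

Consider one output. Its exponent vectors and those of the corresponding indexed paths give the same minimum for every real linear function. The two sets therefore have the same convex hull.

The vectors of the paths have entries 0 and 1, so they are vertices of this hull and must occur in the output. Since the boundary is linear in the exponent vector, all monomials of the output have the same boundary. The proof of Lemma 3 now shows that the circuit is classical.

Lemmas 4–7 use only that the circuit is classical and that every path monomial occurs in an output. The lower bound follows. For the upper bound, the program of Algorithm I is valid in every semiring. ■

## 6. Conclusion

For a read-once expression in sums and products of dense matrices, the ranks (2) determine the classical cost up to an absolute constant. An evaluation attaining this cost can be planned in linear time. It uses only operations on whole matrices, together with concatenation. Splitting the matrices, commuting their entries and finding other shared results can save at most a constant factor, as long as the circuit remains classical.

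We have not tried to optimize the constant 21. We do not know whether an exactly optimum evaluation can be found in polynomial time when sums are present. The algorithm remains correct when matrices are repeated or have special structure, such as being diagonal, but our lower bound does not apply in those cases.
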